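\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\defeq}{\coloneqq}

\title{Using Moving Cutoffs to Bound the Error of \\
Euler's Method on the Wasserstein Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Karris, Nikitopoulos,
Kevrekidis, Lee, and Cloninger that Euler's method for probability measures
is first-order accurate in the $2$-Wasserstein distance.
The hard step, which the original proof quotes from the literature, is to show
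that a distributional solution of the continuity equation is carried by its
characteristics.
We obtain this from one explicit test function, a cutoff around finitely many
characteristics, and never regularize the velocity field or invert or
differentiate its flow.
The error bound then follows by subtracting two recursions in $L^2(\mu_0)$.
The proof uses nothing about the Wasserstein distance beyond its definition,
and it gives the full theorem with the original constant.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

In this paper, we revisit the question of how well Euler's method tracks a
curve $t\mapsto\mu_t$ of probability measures on $\R^d$ that solves
\[
    \partial_t\mu_t+\nabla\cdot(F(t,\mu_t)\,\mu_t)=0.
\]
Here $F$ assigns a velocity field to each time and each measure, and an Euler
step of length $H$ replaces a measure $\nu$ by $(\id+HF(t,\nu))_\#\nu$.
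Karris, Nikitopoulos, Kevrekidis, Lee, and Cloninger
\cite[Section 3.2]{KNKLC} proved an explicit $O(H)$ bound on the global error
when $F$ is Lipschitz and the evolution is sufficiently smooth.
Their theorem motivates their algorithm for predicting stochastic particle
systems, and our goal is to prove it as simply as we can.

The obstacle is a mismatch between two hypotheses.
The curve $\mu$ is given as a \emph{distributional} solution, whereas its
smoothness is measured along \emph{characteristics}, the paths of particles
moving with velocity $\bv_t=F(t,\mu_t)$.
One must therefore show that $\mu_t=(X_t)_\#\mu_0$, where $X_t$ is the flow of
$\bv$.
The key observation is that an inequality is enough, since two probability
measures are equal as soon as one dominates the other.
Thus we do not need test functions that are exactly constant along
characteristics.
Test functions that are nondecreasing along them will do, and these can be
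written down by hand.
The whole argument is as follows.
\begin{enumerate}
    \item A cutoff function shows that no mass leaves a finite union of balls
    whose centers follow characteristics and whose radii grow at a suitable
    exponential rate.
    \item Covering a compact set $K$ by small balls gives
    $\mu_0(K)\le\mu_t(X_t(K))$, and hence $\mu_t=(X_t)_\#\mu_0$.
    \item The exact and approximate measures are now both pushforwards of
    $\mu_0$, and we compare the two maps in $L^2(\mu_0)$.
\end{enumerate}

\subsection{Comparison with Earlier Proofs}\label{subsec:earlier}

The proof in \cite{KNKLC} verifies two integrability conditions in order to
quote the formula $\mu_t=(X_t)_\#\mu_0$ from \cite[Proposition 8.1.8]{AGS08}.
It then proves a local truncation lemma, inserts two intermediate measures at
each step, and estimates three Wasserstein distances separately.
Earlier, Piccoli and Rossi \cite{PR13} used a recursion for the Wasserstein
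error to prove first-order convergence of a related scheme, which follows the
exact flow of a frozen, bounded velocity field.

The formula $\mu_t=(X_t)_\#\mu_0$ is classical, and there are three standard
routes to it.
The one in \cite[Section 8.1]{AGS08} regularizes the velocity field, solves a
backward transport equation, and passes to the limit using gradient estimates.
A second invokes the superposition principle \cite[Theorem 8.2.1]{AGS08}; see
\cite[Proposition 2.4]{BHPT26} for a recent instance with nonlocal fields.
The third, and the shortest we know for $C^1$ fields, tests the equation against
$\psi\circ X_t^{-1}$; see \cite[Theorem 5.34]{Vil03}, \cite[Section 2]{AC14},
and \cite[Section 5]{BDR23}.
To admit this test function, one needs the theorem that the flow is invertible
and that its inverse is jointly $C^1$, which is where the work in that route
lies.
Our test function is visibly $C^1$ and compactly supported, so that theorem is
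not needed.
What we use instead is the positivity of the measures, so unlike \cite{BDR23},
we say nothing about signed solutions.

Two of our ingredients are borrowed.
Moving cutoffs are the usual way to prove finite speed of propagation, as in
Kruzhkov's work on conservation laws \cite{Kru70}.
We have not seen them used as in Steps 1 and 2, although an argument this
elementary may be folklore.
Step 3 is the textbook analysis of Euler's method \cite[Section 6.2]{Atk89}
combined with the standard device of parametrizing measures by random variables
on one probability space.
That device is associated with Dobrushin \cite{Dob79} and P.-L.~Lions, and
Cavagnari, Savar\'e, and Sodini \cite{CSS23} develop it systematically for
evolutions in Wasserstein space, including those driven by Lipschitz fields.

\subsection{Major Contributions}

\begin{itemize}
    \item We prove the formula $\mu_t=(X_t)_\#\mu_0$ with an explicit test
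    function (Lemma \ref{lem:flow}).
    \item We deduce the error bound of \cite{KNKLC} at full strength
    (Theorem \ref{thm:main}), without optimal couplings or the triangle
    inequality for $W_2$.
    Beyond calculus and basic measure theory, the only result we quote is the
    Picard--Lindel\"of theorem.
    \item We show that the estimate produced by the proof is attained
    (Remark \ref{rmk:sharp}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Optimal Transport Background}

We write $|\cdot|$ for the Euclidean norm and $\cP_2(\R^d)$ for the Borel
probability measures $\sigma$ with $\int|x|^2\,d\sigma<\infty$.
A Borel map $Y$ pushes $\sigma$ forward to the measure
$(Y_\#\sigma)(A)\defeq\sigma(Y^{-1}(A))$.
A Lipschitz map $Y:\R^d\to\R^d$ grows at most linearly, so $Y\in L^2(\sigma)$
and $Y_\#\sigma\in\cP_2(\R^d)$ for every $\sigma\in\cP_2(\R^d)$.

\begin{defn}
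    The \emph{Wasserstein distance} on $\cP_2(\R^d)$ is given by
    \[
        W_2(\sigma,\nu)^2\defeq\inf_\pi\int|x-y|^2\,d\pi(x,y),
    \]
    where $\pi$ ranges over the \emph{couplings} of $\sigma$ and $\nu$, that is,
    the probability measures on $\R^d\times\R^d$ with these marginals.
\end{defn}

Since $(Y,Z)_\#\sigma$ is a coupling of $Y_\#\sigma$ and $Z_\#\sigma$, we have
\begin{equation}\label{eqn:coupling}
    W_2(Y_\#\sigma,Z_\#\sigma)\le\|Y-Z\|_{L^2(\sigma)}
    \qquad\text{for all }Y,Z\in L^2(\sigma).
\end{equation}

\subsection{The Continuity Equation and Its Characteristics}

Let $(t,x)\mapsto\bv_t(x)\in\R^d$ be continuous on $[0,T]\times\R^d$, and write
\[
    D\phi\defeq\partial_t\phi+\langle\bv_t,\nabla_x\phi\rangle.
\]

\begin{defn}
    A $W_2$-continuous curve $\mu:[0,T]\to\cP_2(\R^d)$ \emph{solves the
    continuity equation with velocity $\bv$} if
    $\partial_t\mu_t+\nabla\cdot(\bv_t\mu_t)=0$ distributionally, meaning that
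    \begin{equation}\label{eqn:weak}
        \int_0^T\!\!\int_{\R^d}D\phi\,d\mu_t\,dt=0
        \qquad\text{for all }\phi\in C_c^\infty((0,T)\times\R^d).
    \end{equation}
\end{defn}

\begin{thm}[Picard--Lindel\"of; Chapter 2 in \cite{Tes12}]\label{thm:picard}
    If $\bv$ is continuous and every $\bv_t$ is $L_1$-Lipschitz, then for each
    $x\in\R^d$, exactly one $C^1$ curve $\gamma_x:[0,T]\to\R^d$ satisfies
    \begin{equation}\label{eqn:char}
        \gamma_x(0)=x,\qquad\gamma_x'(t)=\bv_t(\gamma_x(t)).
    \end{equation}
\end{thm}

The curves $\gamma_x$ are the \emph{characteristics} of $\bv$, and
$X_t(x)\defeq\gamma_x(t)$ is its \emph{flow}.
By the chain rule, $D\phi$ is the derivative of $\phi$ along characteristics.

\section{Accuracy of Euler's Method on the Wasserstein Manifold}\label{sec:euler}

\subsection{Motivation from a Single Particle}

Suppose $\bv_t$ is $L_1$-Lipschitz, and watch one characteristic $\gamma_y$.
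A particle at distance $r$ from it moves away at speed at most $L_1r$, so no
particle escapes from the ball with center $\gamma_y(t)$ and radius
$\eps e^{L_1t}$.
We do not yet know that a distributional solution is made of particles.
However, the absence of escape can be expressed as $D\phi\ge0$ for a smoothed
indicator function $\phi$ of the ball, and in that form it can be inserted into
\eqref{eqn:weak}.
Finite unions cost nothing extra, because the indicator of $\bigcup_iB_i$ is
$1-\prod_i(1-\mathbf 1_{B_i})$.
This explains the test function \eqref{eqn:cutoff} below.

\subsection{The Global Error Bound}

\begin{thm}[Karris--Nikitopoulos--Kevrekidis--Lee--Cloninger \cite{KNKLC}]
\label{thm:main}
    Let $L_1,L_2\ge0$ and $L\defeq L_1+L_2$.
    For each $t\in[0,T]$ and $\nu\in\cP_2(\R^d)$, let $F(t,\nu):\R^d\to\R^d$ be
    an $L_1$-Lipschitz map, and assume that
    \begin{equation}\label{eqn:lip}
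        \|F(t,\nu)-F(t,\sigma)\|_{L^2(\nu)}\le L_2W_2(\nu,\sigma)
        \qquad\text{for all }t\in[0,T],\ \nu,\sigma\in\cP_2(\R^d).
    \end{equation}
    Let $\mu:[0,T]\to\cP_2(\R^d)$ be a continuous curve such that
    $\bv_t(x)\defeq F(t,\mu_t)(x)$ is $C^1$ in $(t,x)$ and $\mu$ solves the
    continuity equation with velocity $\bv$.
    Then \eqref{eqn:char} has a unique solution for every $x\in\R^d$, and this
    solution is $C^2$.
    Assume also that
    \[
        M\defeq\left(\int_{\R^d}\max_{r\in[0,T]}|\gamma_x''(r)|^2
        \,d\mu_0(x)\right)^{1/2}<\infty.
    \]
    Given $H>0$, put $t_n\defeq nH$, $\mu_{(0)}\defeq\mu_0$, and
    $\mu_{(n+1)}\defeq(\id+HF(t_n,\mu_{(n)}))_\#\mu_{(n)}$.
    Then, whenever $t_n\le T$,
    \begin{equation}\label{eqn:main}
        W_2(\mu_{(n)},\mu_{t_n})
        \le\frac{H^2M}{2}\sum_{k=0}^{n-1}(1+HL)^k
        \le\frac{HM}{2L}\left(e^{nHL}-1\right).
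    \end{equation}
    For $L=0$, the last expression is read as its limit $nH^2M/2$.
\end{thm}

The statement in \cite{KNKLC} further assumes that $\mu$ is absolutely
continuous and that $F(t,\nu)$ is tangent to the Wasserstein manifold at $\nu$.
We will need neither assumption.
We begin by recording what the continuity equation says about functions that
increase along characteristics.

\begin{lem}\label{lem:monotone}
    Let $\mu$ solve the continuity equation with a continuous velocity $\bv$.
    If $\phi\in C^1([0,T]\times\R^d)$ has compact support and $D\phi\ge0$, then
    $g(t)\defeq\int\phi(t,x)\,d\mu_t(x)$ is nondecreasing on $[0,T]$.
\end{lem}

\begin{proof}
    The function $\phi$ is Lipschitz, and integrating $\phi(t,x)-\phi(s,y)$
    against couplings gives
    $|g(t)-g(s)|\le\operatorname{Lip}(\phi)\,(|t-s|+W_2(\mu_t,\mu_s))$.
    So $g$ is continuous.
    Because $\bv$ is locally bounded, \eqref{eqn:weak} extends by density to
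    test functions in $C_c^1((0,T)\times\R^d)$.
    Applying it to $\chi(t)\phi(t,x)$ with $0\le\chi\in C_c^\infty(0,T)$ yields
    \[
        -\int_0^T\chi'g\,dt=\int_0^T\chi\int_{\R^d}D\phi\,d\mu_t\,dt\ge0.
    \]
    Thus $g'\ge0$ as a distribution, and $g$ is nondecreasing.
\end{proof}

The next lemma carries out Steps 1 and 2 from the introduction.

\begin{lem}\label{lem:flow}
    Let $\mu$ solve the continuity equation with a continuous velocity $\bv$,
    and suppose every $\bv_t$ is $L_1$-Lipschitz.
    Then $X_t$ is Lipschitz and $\mu_t=(X_t)_\#\mu_0$ for all $t\in[0,T]$.
\end{lem}

\begin{proof}
    For fixed $y\in\R^d$, the $C^1$ function
    $q_y(t,x)\defeq e^{-2L_1t}|x-\gamma_y(t)|^2$ satisfies
    \[
        Dq_y(t,x)=2e^{-2L_1t}\Big(\big\langle x-\gamma_y(t),\,
        \bv_t(x)-\bv_t(\gamma_y(t))\big\rangle-L_1|x-\gamma_y(t)|^2\Big)\le0.
    \]
    In particular, $q_y$ is nonincreasing along $\gamma_x$, so
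    $|X_t(x)-X_t(y)|\le e^{L_1t}|x-y|$.

    Let $K\subset\R^d$ be nonempty and compact, let $\eps>0$, and cover $K$ by
    balls of radius $\eps$ with centers $y_1,\dots,y_m\in K$.
    Choose a smooth nondecreasing $\eta:\R\to[0,1]$ equal to $0$ on
    $(-\infty,\eps^2]$ and to $1$ on $[4\eps^2,\infty)$, and set
    \begin{equation}\label{eqn:cutoff}
        \phi\defeq1-\prod_{i=1}^m\eta(q_{y_i}).
    \end{equation}
    Each factor is nonnegative and has
    $D[\eta(q_{y_i})]=\eta'(q_{y_i})Dq_{y_i}\le0$, so $D\phi\ge0$ by the
    product rule.
    Moreover, $0\le\phi\le1$, $\phi(0,\cdot)=1$ on $K$, and $\phi(t,x)=0$ unless
    $x$ is within $2\eps e^{L_1t}$ of some $\gamma_{y_i}(t)\in X_t(K)$.
    Hence $\phi$ has compact support, and Lemma \ref{lem:monotone} gives
    \[
        \mu_0(K)\le\int\phi(0,\cdot)\,d\mu_0\le\int\phi(t,\cdot)\,d\mu_t
        \le\mu_t\big(\{x:\operatorname{dist}(x,X_t(K))\le2\eps e^{L_1t}\}\big).
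    \]
    Since $X_t(K)$ is compact, letting $\eps\downarrow0$ gives
    $\mu_0(K)\le\mu_t(X_t(K))$.

    Now let $A$ be a Borel set.
    Taking the supremum over compact $K\subseteq X_t^{-1}(A)$, we get
    $\mu_0(X_t^{-1}(A))\le\mu_t(A)$ by inner regularity.
    The same inequality for $\R^d\setminus A$ forces equality, because both
    measures have total mass one.
\end{proof}

It remains to compare each Euler particle with the true particle that starts at
the same point.

\begin{proof}[Proof of Theorem \ref{thm:main}]
    Theorem \ref{thm:picard} provides a unique $\gamma_x$ for every $x$, and
    $\gamma_x$ is $C^2$ because $\gamma_x'(t)=\bv_t(\gamma_x(t))$ is $C^1$.

    Write $\|\cdot\|$ for the norm of $L^2(\mu_0)$, and put
    $F_n\defeq F(t_n,\mu_{(n)})$.
    Define Lipschitz maps by
    \[
        Y_0\defeq\id,\qquad Y_{n+1}\defeq Y_n+HF_n\circ Y_n,
    \]
    so that $\mu_{(n)}=(Y_n)_\#\mu_0\in\cP_2(\R^d)$ by induction.
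    Lemma \ref{lem:flow} and \eqref{eqn:coupling} give
    \begin{equation}\label{eqn:en}
        W_2(\mu_{(n)},\mu_{t_n})\le e_n\defeq\|Y_n-X_{t_n}\|.
    \end{equation}
    If $t_{n+1}\le T$, then Taylor's formula for $\gamma_x$ reads
    \[
        X_{t_{n+1}}=X_{t_n}+H\bv_{t_n}\circ X_{t_n}+R_n,\qquad
        R_n(x)=\int_{t_n}^{t_{n+1}}(t_{n+1}-r)\,\gamma_x''(r)\,dr,
    \]
    and $\|R_n\|\le H^2M/2$ by the definition of $M$.
    Subtracting the two recursions, we find
    \begin{align*}
        e_{n+1}
        &\le e_n+H\|(F_n-\bv_{t_n})\circ Y_n\|
            +H\|\bv_{t_n}\circ Y_n-\bv_{t_n}\circ X_{t_n}\|+\|R_n\|\\
        &\le e_n+H\|F(t_n,\mu_{(n)})-F(t_n,\mu_{t_n})\|_{L^2(\mu_{(n)})}
            +HL_1e_n+\tfrac12H^2M\\
        &\le(1+HL)e_n+\tfrac12H^2M,
    \end{align*}
    where the last line uses \eqref{eqn:lip} and \eqref{eqn:en}.
    Since $e_0=0$, induction gives the first inequality in \eqref{eqn:main}.
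    The second follows by summing the geometric series and using
    $1+HL\le e^{HL}$.
\end{proof}

\begin{rmk}\label{rmk:sharp}
    The first inequality in \eqref{eqn:main} cannot be improved for any values
    of $L_1$, $L_2$, $M$, $H$, and $n$.
    To see this, take $d=1$, $c(t)\defeq Mt^2/2$, $\mu_t\defeq\delta_{c(t)}$,
    and
    \[
        F(t,\nu)(x)\defeq c'(t)+L_1\big(x-c(t)\big)
        +L_2\left(\int y\,d\nu(y)-c(t)\right).
    \]
    Condition \eqref{eqn:lip} holds because the means of two measures differ by
    at most their Wasserstein distance.
    The field $\bv_t(x)=c'(t)+L_1(x-c(t))$ is smooth and has $\gamma_0=c$, so
    $\mu$ solves the continuity equation and $\gamma_0''\equiv M$.
    The Euler iterates are point masses $\delta_{y_n}$ with $y_0=0$ and
    \[
        c(t_{n+1})-y_{n+1}=(1+HL)\big(c(t_n)-y_n\big)+\tfrac12H^2M,
    \]
    which gives equality at every step.
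\end{rmk}

\end{document}
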